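\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\R{\mathbb{R}}
\begin{document}

\title{Truthful Bandit Auctions Without Rebates: Square-Root Regret Against Adversarial Clicks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a pay-per-click auction for $k$ advertisers and $T$ rounds which is truthful in expectation for every sequence of clicks and which charges every click, at once, a price between zero and the bid. Its regret against an oblivious adversary is $O(\sqrt{kT\log k\log T})$, which is optimal up to the logarithms. The best earlier bound without rebates was $\tilde O(k^{1/3}T^{2/3})$. Square-root regret was known only through a reduction that occasionally pays an advertiser about $\sqrt{T/k}$ times her bid per click. Our allocation rule is monotone for every value of its random seed. It samples an ad less often, and more optimistically, as the largest deficit of that ad grows. We show that a run with a different bid can be approximated from the clicks observed in the actual run. We then remove the approximation error exactly, without letting the price leave its range.
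\end{abstract}

\begin{IEEEkeywords}
Adversarial bandits, online learning, truthful mechanisms, monotone allocation, regret bounds.
\end{IEEEkeywords}

\section{Introduction}
Many learning algorithms run on inputs supplied by parties who care about the outcome. The standard example is the sale of an advertising slot. Each of $k$ advertisers reports what a click is worth to her. In each of $T$ rounds the seller shows one ad and sees whether it is clicked. If the reports are honest, this is a multi-armed bandit problem, and regret $\tilde O(\sqrt{kT})$ is attainable even when an adversary chooses the clicks \cite{auer}. The seller must, however, also set prices which make honest reports optimal. These prices depend on what would have happened under other reports, and hence on clicks that were never observed.

The problem was introduced by Babaioff, Sharma and Slivkins \cite{bss} and by Devanur and Kakade \cite{dk}, who proved $\Omega(T^{2/3})$ lower bounds for deterministic truthful mechanisms. For adversarial clicks, \cite{bss} gives a randomized mechanism which is truthful in expectation and has regret $\tilde O(k^{1/3}T^{2/3})$. Babaioff, Kleinberg and Slivkins \cite{bks} showed how to attach payments to any monotone allocation rule, and obtained square-root regret for stochastic clicks. Slivkins \cite{slivkins} asked for a monotone rule with such regret in the adversarial case. A recent paper \cite{recent} gives one, with regret $O(\sqrt{kT\log(2k)})$.

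These square-root bounds rely on unusual payments. The reduction of \cite{bks} lowers each bid at random with probability $\alpha$. When it does so, the seller \emph{pays the advertiser} $1/\alpha-1$ times her bid for every click. Regret of order $\sqrt{kT}$ calls for $\alpha$ of order $\sqrt{k/T}$, so a single rebate can be far larger than the value of the whole auction. Wilkens and Sivan \cite{ws} proved that no black-box reduction has a better tradeoff. The question of whether low regret forces such payments goes back to \cite{bss,bks}. To our knowledge, no rebate-free mechanism was known to beat the exponent $2/3$ against adversarial clicks.

We show that rebates are not needed. Our contributions are the following.
\begin{itemize}
\item[a] We give an allocation rule which is monotone in every round, for every click sequence and every random seed (Theorem~\ref{thm:order}).
\item[b] We give prices, computed from past observations alone, which always lie between zero and the bid (Theorem~\ref{thm:range}) and make the mechanism exactly truthful in expectation (Theorem~\ref{thm:truth}).
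\item[c] We prove that the mechanism has regret $O(\sqrt{kT\log k\log T})$ (Corollary~\ref{cor:main}). The optimal exponent without rebates is therefore $1/2$.
\item[d] When only the allocation is wanted, the same rule has regret $O(\sqrt{kT\log k})$ (Corollary~\ref{cor:alloc}). This is the bound of \cite{recent}, with monotonicity for each seed.
\end{itemize}
Several ingredients are borrowed. Rounds reserved in advance for sampling an ad appear in \cite{bks}, optimistic importance-weighted estimates in \cite{auer}, and exponential perturbations in \cite{kv}. Our prices use the randomized telescoping sums of \cite{mcleish,rg}.

Section~II states the model, and Section~III describes the mechanism. Its incentive properties are proved in Section~IV and its regret bound in Section~V. Section~VI lists what remains open.

\section{Bandit Auctions With Per-Click Prices}
There are $k\ge2$ ads and $T\ge2$ rounds. Advertiser $j$ has a private value $v_j\in[0,1]$ per click and submits one bid $b_j\in[0,1]$ at the start. An adversary fixes in advance a table $\rho$ with entries $\rho_j^t\in\{0,1\}$. In round $t$ the mechanism shows an ad $I_t$, names a price $p_t$, and observes only $\rho_{I_t}^t$. Advertiser $I_t$ gains $\rho_{I_t}^t(v_{I_t}-p_t)$. The regret is
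\begin{align*}
\mathrm{Reg}=\max_j\sum_{t=1}^Tb_j\rho_j^t-\E\sum_{t=1}^Tb_{I_t}\rho_{I_t}^t .
\end{align*}
Expectations are over the random seed of the mechanism. We want three properties.
\begin{itemize}
\item \emph{Monotonicity.} For every table and seed, if ad $i$ is shown in round $t$, then it is still shown in round $t$ when only $b_i$ is raised.
\item \emph{Valid prices.} For every table, seed and round, $0\le p_t\le b_{I_t}$.
\item \emph{Truthfulness.} For every table and all bids of the others, $b_i=v_i$ maximizes the expected gain of advertiser $i$.
\end{itemize}
With valid prices the seller never pays, and an honest advertiser never loses on a click.

Suppose that $x(z)$ is the probability of showing ad $i$ in a given round when it bids $z$. By the formula of Myerson \cite{myerson,at}, the truthful expected price at bid $b_i$, given that the ad is shown, is
\begin{align}
b_i-\frac1{x(b_i)}\int_0^{b_i}x(z)\,dz. \label{eq:myerson}
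\end{align}
When ad $i$ is far ahead, a rule with low regret rarely shows its rivals. Yet $x(z)$ depends on fine details of their clicks when $z$ is close to a tie. We need an unbiased estimate of (\ref{eq:myerson}) which stays in $[0,b_i]$ in spite of this.

\section{The Proposed Mechanism}
The mechanism estimates the clicks of each ad at several sampling rates. Slower estimates carry larger bonuses. An ad moves permanently to slower estimates as it falls behind.

Let $L=\ln(2k)$ and let $\beta\ge2\sqrt{kTL}$ be a parameter. If $\beta>T/1024$, we always show ad~1 for free. This has all three properties and regret $O(\beta)$, so assume otherwise. Let $M\ge0$ be the largest integer with $32^M\beta\le T/1024$. For the \emph{levels} $m=0,\ldots,M$, put
\begin{align*}
\beta_m=8^m\beta,\quad \ell_m=2^mL,\quad \epsilon_m=\frac{\beta_m}T,\quad q_m=\frac{\ell_mT}{\beta_m^2}.
\end{align*}
Then $q_m=32^{-m}q_0$, and
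\begin{align}
k\sum_mq_m\le\frac12,\qquad \frac1{q_m}\le\beta,\qquad 512\epsilon_m\le\frac12. \label{eq:param}
\end{align}
Let $W_0=0$, $W_m=2^{20}16^m\beta$ for $1\le m\le M$, and $W_{M+1}=\infty$. Let $V_m=4W_{m+1}$. We have not optimized the constants.

The seed consists of the following independent variables.
\begin{itemize}
\item A \emph{tag} for each round. It equals $(j,m)$ with probability $q_m$, for each ad $j$ and level $m$, and is blank otherwise.
\item Perturbations $\xi_{j,m}\in[0,\beta_m]$, with density proportional to $e^{-\ell_mu/\beta_m}$.
\item A number $U$, uniform on $(0,1]$.
\end{itemize}

\subsection{Click Counters}
We define the counters from the whole table. Lemma~\ref{lem:obs} will show that the mechanism uses only those it has observed.

The raw counter $Y_{j,m}^t$ starts at $0$. It grows by $\rho_j^t(1-512\epsilon_m)/q_m$ in each round $t$ with tag $(j,m)$. We say that level $m\ge1$ of ad $j$ raises an \emph{alarm} when $|Y_{j,m}^t-Y_{j,m-1}^t|>600\beta_m$. Let $\mu_j^t$ be the highest level which has raised an alarm by round $t$, or $0$ if there is none. The guarded counter $Z_{j,m}^t$ starts at $0$. In round $t$ it receives the increment of the raw counter of level $\max(m,\mu_j^{t-1})$. Finally, let
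\begin{align*}
n_{j,m}^t=Z_{j,m}^t+700\beta_m+\sum_{r=0}^{\min(m+1,M)}\xi_{j,r}.
\end{align*}
This counter is positive, nondecreasing in $t$ and independent of the bids. It depends on the table only through the raw counters of ad $j$ at levels $m$ and above.

The difference $Z_{j,m}-Z_{j,m-1}$ follows $Y_{j,m}-Y_{j,m-1}$ until $\mu_j\ge m$, and is constant afterwards. By (\ref{eq:param}), its absolute value is at most $601\beta_m$. Thus, for every seed and every $m\ge1$,
\begin{align}
0\le n_{j,m}^t-n_{j,m-1}^t\le1222\beta_m. \label{eq:nested}
\end{align}
In particular, $n_{j,m}^t-n_{j,0}^t\le2^{11}\beta_m$. Let $n_j^t(\gamma)$, $\gamma\ge0$, be the piecewise linear function which equals $n_{j,m}^t$ at $\gamma=W_m$ and is constant beyond $W_M$. By (\ref{eq:nested}), it is nondecreasing and $\frac18$-Lipschitz.

\subsection{Allocation Rule}
A \emph{score system} is a family of nondecreasing $\frac18$-Lipschitz functions $f_j^t:[0,\infty)\to\R$, one for each ad $j$ and time $t\ge0$. The mechanism uses $f_j^t(\gamma)=b_jn_j^t(\gamma)$.

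Each ad has a \emph{tolerance}, initially $\Gamma_j^{-1}=0$. At times $t=0,1,\ldots$ we raise the tolerances as little as possible so that no ad trails another by more than its tolerance:
\begin{align}
\nonumber \Gamma^t&=\underset{\gamma\ge\Gamma^{t-1}}{\arg\min}\;\Vert\gamma-\Gamma^{t-1}\Vert^2\\
&\quad\text{s.t. } f_l^t(\gamma_l)-f_j^t(\gamma_j)\le\gamma_j\quad\forall j,l. \label{eq:update}
\end{align}
We call $X_j^t=f_j^t(\Gamma_j^t)$ the \emph{score} of ad $j$, and the sequence $(\Gamma^t,X^t)$ the \emph{run} of the system. Step (\ref{eq:update}) is a passive-aggressive update \cite{pa} with many constraints. Manwani and Chandra \cite{mc} solve such an update exactly and show that it keeps the thresholds of an ordinal classifier in order. Here the exact solution keeps two runs with different bids in order.

\begin{lemma}\label{lem:exact}
Let $\Lambda^t=\max_jf_j^t(\Gamma_j^{t-1})$. The solution of (\ref{eq:update}) is
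\begin{align}
\Gamma_j^t=\min\{\gamma\ge\Gamma_j^{t-1}:\gamma+f_j^t(\gamma)\ge\Lambda^t\}. \label{eq:exact}
\end{align}
Moreover, $\max_jX_j^t=\Lambda^t$ and
\begin{align}
\Gamma_j^t=\max_{0\le s\le t}\max_l\,(X_l^s-X_j^s). \label{eq:deficit}
\end{align}
\end{lemma}
\begin{proof}
Define $\Gamma^t$ by (\ref{eq:exact}). An ad whose tolerance moves has $X_j^t=\Lambda^t-\Gamma_j^t<\Lambda^t$. An ad attaining $\Lambda^t$ does not move. Hence $\max_jX_j^t=\Lambda^t$, the point $\Gamma^t$ is feasible, and $\Gamma_j^t=\max(\Gamma_j^{t-1},\Lambda^t-X_j^t)$. This gives (\ref{eq:deficit}). Any feasible $\gamma$ has $\max_lf_l^t(\gamma_l)\ge\Lambda^t$, and so $\gamma\ge\Gamma^t$ in every coordinate.
\end{proof}

The \emph{leader} $J_t$ of round $t$ is the smallest index maximizing $X_j^{t-1}$. The pair $(j,m)$ is \emph{active} in round $t$ if $U\Gamma_j^{t-1}\le V_m$. An active tag gives the round to its ad. All other rounds go to the leader. Note that the run does not depend on $U$. A small $U$ only makes the mechanism collect extra clicks, which are used in the prices. Algorithm~\ref{alg} gives the complete procedure.

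\begin{algorithm}[h]
\caption{Rebate-Free Bandit Auction}\label{alg}
\begin{algorithmic}[0]
\State {\bf Input} bids $b$, horizon $T$, parameter $\beta$
\State {\bf Initialize} the seed, and $\Gamma^0$ by (\ref{eq:exact})
\For{$t=1,\ldots,T$}
\If{the tag of round $t$ is an active pair $(j,m)$}
\State $I_t\gets j$
\Else
\State $I_t\gets J_t$
\EndIf
\State Show ad $I_t$ at the price $p_t$ given by (\ref{eq:price})
\State Observe $\rho_{I_t}^t$ and charge $p_t\rho_{I_t}^t$
\State Update the counters of the active pairs
\State Compute $\Gamma^t$ by (\ref{eq:exact})
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Prices}\label{sec:prices}
Fix the table, a round $t$, an ad $i$ and the other bids. Let $\omega$ denote the perturbations together with the tags before round $t$. For a bid $z$ of ad $i$, let $\Gamma_j(z)$ and $X_j(z)$ be the values at time $t-1$ in the run with that bid. Let $H(z)=X_i(z)-\max_{j\ne i}X_j(z)$. Define
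\begin{align*}
\psi(\gamma)=\sum_{m=0}^Mq_m\min(1,V_m/\gamma)
\end{align*}
for $\gamma>0$, and $\psi(\gamma)=\sum_mq_m$ for $\gamma\le0$. Given $\omega$, the probability that bid $z$ wins round $t$ is
\begin{align*}
x(z)=\begin{cases}1-\sum_{j\ne i}\psi(\Gamma_j(z))&\text{if $i$ is the leader,}\\ \psi(\Gamma_i(z))&\text{otherwise.}\end{cases}
\end{align*}
The first value is at least $\frac12$, and the second lies in $(0,\frac12]$.

\subsubsection{Coarse Runs}
The \emph{run at resolution $r$} is obtained by replacing every $n_j^s(\gamma)$ with $n_j^s(\max(\gamma,W_r))$. It ignores the levels below $r$, and for $r=0$ it is the true run. Write $\Gamma_j(z,r)$ and $H(z,r)$ for its values at time $t-1$ under bid $z$. Let $\eta_r=2^{12}\beta_r$ and $\bar x_0=x$. For $r\ge1$, let
\begin{align*}
\bar x_r(z)=1-\sum_{j\ne i}\psi\big(\Gamma_j(z,r)+\eta_r\big)
\end{align*}
if $H(z,r)\ge-2\eta_r$, and $\bar x_r(z)=\psi(\Gamma_i(z,r)-\eta_r)$ otherwise. For $z\le b_i$, put
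\begin{align*}
x_m(z)=\min\{x(b_i),\bar x_m(z),\ldots,\bar x_M(z)\}.
\end{align*}

\subsubsection{Removing the Error}
Let $\nu=n_i^{t-1}(\Gamma_i(b_i))$ be the count of ad $i$ in the actual run. We measure the distance from $z$ to $b_i$ by $d=(b_i-z)\nu$. Let
\begin{align*}
a_m(z)&=\min(1,W_{m+1}/d),\\
\pi(a)&=\Pr(U\le a\mid\omega,\ I_t=i),
\end{align*}
with $a_m(b_i)=1$. The function $\pi$ is determined by the actual tolerances and the actual leader. Define
\begin{align*}
\hat x(z)=x_M(z)-\sum_{m<M}\big(x_{m+1}(z)-x_m(z)\big)\frac{\I_{\{U\le a_m(z)\}}}{\pi(a_m(z))}.
\end{align*}
If $I_t=i$, the price is
\begin{align}
p_t=b_i-\frac1{x(b_i)}\int_0^{b_i}\hat x(z)\,dz. \label{eq:price}
\end{align}

\section{Correctness of the Mechanism}
We first show that a change in the score system has a bounded effect, however long the run is.

\begin{lemma}\label{lem:stable}
Let $f,\tilde f$ be score systems with runs $(\Gamma,X)$ and $(\tilde\Gamma,\tilde X)$. Let $\delta_j^s=\tilde f_j^s(\Gamma_j^s)-f_j^s(\Gamma_j^s)$. Suppose that the numbers $\delta_j^s$ with $s\le t$ all lie in $[0,D]$, or all lie in $[-D,0]$. Then, for all $j$ and $s\le t$,
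\begin{align*}
|\tilde\Gamma_j^s-\Gamma_j^s|\le\tfrac43D,\qquad|\tilde X_j^s-X_j^s-\delta_j^s|\le\tfrac16D.
\end{align*}
In particular, if only the functions of ad $i$ differ and $0\le\delta_i^0\le\cdots\le\delta_i^t$, then for $j\ne i$,
\begin{align}
\tilde X_i^t\ge X_i^t,\qquad\tilde X_i^t-\tilde X_j^t\ge X_i^t-X_j^t+\tfrac23\delta_i^t. \label{eq:gain}
\end{align}
\end{lemma}
\begin{proof}
Let $e$ be the maximum of $|\tilde\Gamma_j^s-\Gamma_j^s|$ over $j$ and $s\le t$. The Lipschitz property gives $|\tilde X_j^s-X_j^s-\delta_j^s|\le e/8$. So each difference of two scores changes by at most $D+e/4$. By (\ref{eq:deficit}), $e\le D+e/4$, which gives both bounds. For (\ref{eq:gain}), take $D=\delta_i^t$.
\end{proof}

\begin{theorem}[Order preservation and monotonicity]\label{thm:order}
Fix the table and the seed, and raise $b_i$ to $\tilde b_i$. Then, for all $t$, we have $\tilde\Gamma_i^t\le\Gamma_i^t$ and $\tilde\Gamma_j^t\ge\Gamma_j^t$ for $j\ne i$. If ad $i$ is shown in round $t$ under $b_i$, it is shown under $\tilde b_i$.
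\end{theorem}
\begin{proof}
Here $\delta_i^s=(\tilde b_i-b_i)n_i^s(\Gamma_i^s)$. This is positive and nondecreasing in $s$, because $n_i^s(\gamma)$ is nondecreasing in both $s$ and $\gamma$. Thus (\ref{eq:gain}) holds at all times. It follows that ad $i$ remains the leader whenever it was the leader. By (\ref{eq:deficit}), it also follows that $\tilde\Gamma_i^t\le\Gamma_i^t$.

We treat the other ads by induction on $t$. Let $l$ attain the maximum defining $\Lambda^t$. There are two cases.
\begin{enumerate}
\item If $l\ne i$, then $\tilde\Lambda^t\ge f_l^t(\tilde\Gamma_l^{t-1})\ge f_l^t(\Gamma_l^{t-1})=\Lambda^t$.
\item If $l=i$, then $\tilde\Lambda^t\ge\tilde X_i^t\ge X_i^t=\Lambda^t$.
\end{enumerate}
For $j\ne i$, the number $\tilde\Gamma_j^t$ therefore belongs to the set in (\ref{eq:exact}). Hence $\tilde\Gamma_j^t\ge\Gamma_j^t$.

So the active pairs of ad $i$ stay active, and the inactive pairs of other ads stay inactive. Since ad $i$ also keeps the lead, it keeps every round it had.
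\end{proof}

For the rest of this section we use the notation of Section~\ref{sec:prices}. By Theorem~\ref{thm:order}, $x$ is nondecreasing. Passing to resolution $r$ raises the score functions by at most $2^{11}\beta_r$. By Lemma~\ref{lem:stable}, it changes every tolerance and score, at every time, by at most $\eta_r$. In particular,
\begin{align}
|\Gamma_j(z,r)-\Gamma_j(z)|\le\eta_r,\quad|H(z,r)-H(z)|\le2\eta_r. \label{eq:coarse}
\end{align}
Since $\psi$ is nonincreasing, this gives $\bar x_r\ge x$. Therefore, on $[0,b_i]$,
\begin{align}
x=x_0\le x_1\le\cdots\le x_M\le x(b_i). \label{eq:chain}
\end{align}

\begin{lemma}\label{lem:obs}
The ad $I_t$ and the price $p_t$ are determined by the bids, the seed and the clicks observed before round $t$.
\end{lemma}
\begin{proof}
If $(j,m)$ is active in round $s$, then so are all pairs $(j,m')$ with $m'\ge m$, in all rounds up to $s$. In that case $n_{j,m}^s$ is known.

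Consider a run at resolution $r$. Its step $0$ uses no clicks. Its step $s\ge1$ reads $n_{j,m'}^s$ only if $m'\ge r$ and its tolerance for ad $j$ at time $s-1$ is below $W_{m'+1}$. In the actual run such a pair is active, so the actual run is known.

For the price, it is enough to show that $U\le a_m(z)$ allows us to carry out the run with bid $z$, up to time $t-1$, at every resolution $r\ge m$. Note that $a_M(z)=1$. By Lemma~\ref{lem:stable} with $D=d$, lowering the bid from $b_i$ to $z$ changes the tolerances by at most $\frac43d$. Changing the resolution adds at most $\eta_r$. So whenever this run reads $n_{j,m'}^s$ with $m'<M$, the actual tolerance satisfies
\begin{align*}
U\Gamma_j^{s-1}\le W_{m'+1}+\eta_r+\tfrac43Ud\le4W_{m'+1}.
\end{align*}
We used $Ud\le W_{m+1}$ and $m\le r\le m'$. Thus $(j,m')$ was active in round $s$. Level $M$ is always active.
\end{proof}

The weights $1/\pi(a_m(z))$ can be large. They are large only when $z$ is far from $b_i$, and an error at such a bid matters only when the advertiser is owed a large discount. The next lemma makes this precise. Its proof is in Appendix~\ref{app}.

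\begin{lemma}\label{lem:error}
Regard $x$ and $x_r$ as functions of $d\in[0,b_i\nu]$, and let $A$ be the integral of $x$ over this interval. Then, for $1\le r\le M$,
\begin{align*}
\int_{\{d>W_r\}}d\cdot(x_r-x)\le88\,\eta_rA.
\end{align*}
\end{lemma}

\begin{theorem}[Validity of the prices]\label{thm:range}
For every table, seed and round, $0\le p_t\le b_{I_t}$.
\end{theorem}
\begin{proof}
Let $i=I_t$. By (\ref{eq:chain}), $\hat x\le x_M\le x(b_i)$. Hence $p_t\ge0$.

For the upper bound, consider $\Pr(I_t=i\mid\omega,U=u)$ as a function of $u$. It lies in $[\frac12,1]$ if $i$ is the leader, and it is nonincreasing otherwise. In both cases $\pi(a)\ge a/2$. Also $\pi(1)=1$. Using (\ref{eq:chain}), we get
\begin{align*}
\hat x&\ge x-\sum_{m<M}(x_{m+1}-x_m)\Big(\frac1{\pi(a_m)}-1\Big)\\
&\ge x-\sum_{r=1}^M(x_r-x)\frac{2d}{W_r}\I_{\{d>W_r\}}.
\end{align*}
We have $\eta_r/W_r=2^{-8-r}$. By Lemma~\ref{lem:error}, the integral of $\hat x$ with respect to $d$ is at least $A(1-176/256)\ge0$. Hence $p_t\le b_i$.
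\end{proof}

\begin{theorem}[Truthfulness]\label{thm:truth}
For every table and all bids of the others, $b_i=v_i$ maximizes the expected gain of advertiser $i$ in each round.
\end{theorem}
\begin{proof}
Given $\omega$ and $I_t=i$, each ratio in the definition of $\hat x(z)$ has mean one. The sum telescopes, so $\hat x(z)$ has mean $x_0(z)=x(z)$. Thus $p_t$ has conditional mean (\ref{eq:myerson}). Given $\omega$, the expected gain in round $t$ is
\begin{align*}
\rho_i^t\Big((v_i-b_i)x(b_i)+\int_0^{b_i}x(z)\,dz\Big).
\end{align*}
This falls short of its value at $b_i=v_i$ by $\rho_i^t\int_{b_i}^{v_i}(x(z)-x(b_i))\,dz$, which is nonnegative because $x$ is nondecreasing. The law of $\omega$ does not depend on the bids.
\end{proof}

\section{Regret Bound Analysis}
We compare the reward of the leader with the growth of the top score. We begin with the alarms. Freedman's inequality \cite{freedman} states that a martingale $S$ starting at $0$, with increments bounded by $R$ and total conditional variance at most $v$, satisfies $\Pr(\max_t|S_t|\ge a)\le2\exp(-a^2/(2v+2Ra/3))$. Apply it to $Y_{j,m}-\E Y_{j,m}$ with $v=\beta_m^2/\ell_m$, $R=\beta_m/\ell_m$ and $a=2\beta_m$. The bias of $Y_{j,m}$ is at most $512\beta_m$. So, except with probability $2e^{-\ell_m}$, the counter $Y_{j,m}^t$ stays within $514\beta_m$ of $\sum_{s\le t}\rho_j^s$. Since $514(\beta_m+\beta_{m-1})<600\beta_m$, for all $t$ and $r\ge1$ we have
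\begin{align}
\Pr(\mu_j^t=r)\le4e^{-\ell_{r-1}}. \label{eq:alarm}
\end{align}

Now fix a round $t$. State variables without a superscript refer to time $t-1$. Let $\E_t$ denote expectation given $U$, the perturbations and the earlier tags. Define the level $\lambda_j$ of ad $j$ by $W_{\lambda_j}\le\Gamma_j<W_{\lambda_j+1}$. The count $n_j(\Gamma_j)$ is a convex combination of the counters of levels $\lambda_j$ and $\min(\lambda_j+1,M)$. Hence the tag $(j,r)$ raises the score of ad $j$, before the tolerances are updated, by
\begin{align*}
b_j\rho_j^t\,w_{j,r}(1-512\epsilon_r)/q_r.
\end{align*}
Here the weights $w_{j,r}\ge0$ sum to one over $r$. They vanish for $r<\lambda_j$, and also for $r>\lambda_j+1$ unless $r=\mu_j$. Let
\begin{align*}
g_t=b_{J_t}\rho_{J_t}^t,\qquad\kappa_t=512\sum_rw_{J_t,r}\epsilon_r\ge512\,\epsilon_{\lambda_{J_t}}.
\end{align*}
Let $\Delta_t=\Lambda^t-\Lambda^{t-1}$, and let $B_{j,r}$ be the event that $j\ne J_t$ and $\Lambda-X_j<b_j/q_r$. A tag of the leader raises $\Lambda$ by the full jump. A tag $(j,r)$ of another ad can raise it only on $B_{j,r}$. Thus,
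\begin{align}
0\le\E_t\Delta_t-g_t(1-\kappa_t)\le\sum_{j,r}b_j\rho_j^t\,\I_{\{B_{j,r},\,w_{j,r}>0\}}. \label{eq:delta}
\end{align}

\begin{lemma}\label{lem:ties}
For every ad $j$ and level $r$,
\begin{align*}
&\Pr(B_{j,r},\ \lambda_j\ge r-1)\\
&\qquad\le3\epsilon_r\big(\Pr(J_t=j,\ \lambda_j\ge r-2)+2e^{-\ell_r}\big),\\
&\Pr(B_{j,r},\ \mu_j=r)\le4\cdot32^r\epsilon_0\Pr(\mu_j=r).
\end{align*}
\end{lemma}
\begin{proof}
We may assume $b_j>0$, since otherwise $B_{j,r}$ is empty. Fix the whole seed except $u=\xi_{j,r}$. Let $S$ be the set of $u$ for which the first event holds, and suppose it is not empty.

Raising $u\in S$ to $u'$ adds $b_j(u'-u)\phi(\gamma)$ to every $f_j^s(\gamma)$. Here $\phi$ is nondecreasing, takes values in $[0,1]$, and equals $1$ from level $r-1$ on. So (\ref{eq:gain}) applies at time $t-1$ with $\delta_j^{t-1}=b_j(u'-u)$. If $u'-u>2/q_r$, ad $j$ becomes the leader. Its tolerance falls by at most $\frac43\beta_r$, so its level remains at least $r-2$.

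Let $u_1=\inf S+2/q_r$. We have shown that $S\subseteq[u_1-2/q_r,u_1]$, and that $u>u_1$ implies $J_t=j$ and $\lambda_j\ge r-2$. Since $\ell_r/(q_r\beta_r)=\epsilon_r$,
\begin{align*}
\Pr(u\in S)&\le(e^{2\epsilon_r}-1)\frac{e^{-\ell_ru_1/\beta_r}}{1-e^{-\ell_r}}\\
&\le3\epsilon_r\big(\Pr(u>u_1)+2e^{-\ell_r}\big).
\end{align*}
Averaging over the rest of the seed gives the first bound.

For the second, vary $\xi_{j,0}$ instead. Now $\phi\equiv1$, and $\mu_j$ does not depend on this variable. By the same argument, $B_{j,r}$ confines it to an interval of length $2/q_r$. Its density is at most $2L/\beta$, and $4L/(q_r\beta)=4\cdot32^r\epsilon_0$.
\end{proof}

\begin{theorem}[Regret bound for general $\beta$]\label{thm:regret}
There is an absolute constant $C$ such that, for all tables and bids,
\begin{align*}
\mathrm{Reg}\le C\Big(\beta+\frac{kTL}\beta(1+\ln T)\Big).
\end{align*}
If $U$ is fixed at $1$, the bound holds without the term $\ln T$.
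\end{theorem}
\begin{proof}
We first bound the reward of the leader. Insert Lemma~\ref{lem:ties} and (\ref{eq:alarm}) into (\ref{eq:delta}). Since $3\sum_{r\le\lambda+2}\epsilon_r\le220\epsilon_\lambda$, the terms involving the event $J_t=j$ add up to at most $\E[g_t\kappa_t]/2$. The remaining terms add up to at most
\begin{align*}
6k\sum_{r\ge0}\epsilon_re^{-\ell_r}+16k\epsilon_0\sum_{r\ge1}32^re^{-\ell_{r-1}}=O(\beta/T),
\end{align*}
because $ke^{-\ell_r}\le2^{-2^r}$. Summing over $t$ and using $\Lambda^0\le709\beta$, we get
\begin{align*}
\E\Lambda^T\le\E\sum_tg_t(1-\kappa_t/2)+O(\beta).
\end{align*}
On the other hand, $\Lambda^T\ge X_j^T\ge b_jZ_{j,0}^T$ for every $j$. By (\ref{eq:alarm}),
\begin{align*}
\E Z_{j,0}^T\ge\sum_t\rho_j^t-512\,\E\beta_{\mu_j^T}\ge\sum_t\rho_j^t-O(\beta).
\end{align*}
The two bounds on $\E\Lambda^T$ give
\begin{align}
\E\sum_tg_t(1-\kappa_t/2)\ge\max_j\sum_tb_j\rho_j^t-O(\beta). \label{eq:leader}
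\end{align}

Next we account for the tagged rounds. Let $\chi_{j,m}^t$ indicate that $(j,m)$ is active in round $t$. By (\ref{eq:param}),
\begin{align*}
\E_t[b_{I_t}\rho_{I_t}^t]&=g_t-\sum_{j,m}q_m\chi_{j,m}^t(g_t-b_j\rho_j^t)\\
&\ge g_t(1-\kappa_t/2)-\sum_{j,m}q_mc_{j,m}^t,
\end{align*}
where $c_{j,m}^t=\chi_{j,m}^t\big(g_t(1-\kappa_t)-b_j\rho_j^t\big)$. With (\ref{eq:leader}), this yields
\begin{align}
\mathrm{Reg}\le O(\beta)+\sum_{j,m}q_m\,\E\sum_tc_{j,m}^t. \label{eq:split}
\end{align}

Fix $j$ and $m<M$, and condition on $U$. The pair is active in rounds $1,\ldots,\tau$ for some $\tau\ge1$, and $\chi_{j,m}^t$ is known before round $t$. We have $g_t(1-\kappa_t)\le\E_t\Delta_t$ by (\ref{eq:delta}), and $\rho_j^t\ge\E_t[Z_{j,0}^t-Z_{j,0}^{t-1}]$. Hence
\begin{align*}
\E\Big[\sum_tc_{j,m}^t\,\Big|\,U\Big]\le\E\big[\Lambda^\tau-b_jZ_{j,0}^\tau\,\big|\,U\big].
\end{align*}
By (\ref{eq:deficit}), $\Lambda^\tau\le X_j^\tau+\Gamma_j^\tau$. The Lipschitz property gives $X_j^\tau\le b_jZ_{j,0}^\tau+709\beta+\Gamma_j^\tau/8$. Scores never decrease and $\Delta_\tau\le\beta$, so $\Gamma_j^\tau\le V_m/U+\beta$. The conditional expectation is therefore at most $2V_m/U$. It is also at most $T$. Averaging over $U$, we get
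\begin{align*}
\E\sum_tc_{j,m}^t\le\E\min(T,2V_m/U)\le2V_m(1+\ln T).
\end{align*}
For $U=1$ the bound is $2V_m$.

Finally, $\sum_{m<M}q_mV_m=O(q_0\beta)$, since these terms halve from one level to the next. Level $M$ contributes at most $q_MT\le2^{15}q_0\beta$ per ad, by the choice of $M$. Substituting in (\ref{eq:split}) and using $kq_0\beta=kTL/\beta$ proves the theorem.
\end{proof}

Taking $\beta=2\sqrt{kTL(1+\ln T)}$ and using Theorems~\ref{thm:order}--\ref{thm:truth}, we obtain our main result.

\begin{corr}[Regret of the auction]\label{cor:main}
There is a monotone, truthful mechanism with valid prices whose regret is $O(\sqrt{kT\log k\log T})$ for every click table and all bids.
\end{corr}

For $T\ge k$, every bandit algorithm has regret $\Omega(\sqrt{kT})$ on some table when all bids equal one \cite{auer}. So the bound is tight up to the logarithms. If prices are not required, we can fix $U=1$ and take $\beta=2\sqrt{kTL}$.

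\begin{corr}[Regret of the allocation alone]\label{cor:alloc}
There is an allocation rule which is monotone for every seed and has regret $O(\sqrt{kT\log k})$ for every click table and all bids.
\end{corr}

\section{Conclusions}
We have shown that a truthful bandit auction can reach square-root regret against adversarial clicks while charging each click between zero and the bid. One stability bound, Lemma~\ref{lem:stable}, gives the monotonicity of the allocation, the approximation of runs with other bids, and the control of near ties in the regret analysis.

Our guarantees are for an oblivious adversary, and the regret bound holds in expectation. Each price is an explicit one-dimensional integral, and we have not studied the cost of evaluating it. A factor $\sqrt{\log k\log T}$ separates our bound from the lower bound. The factor $\sqrt{\log T}$ comes only from the extra clicks collected for pricing. We do not know whether either logarithm is necessary.

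\appendices
\section{Proof of Lemma~\ref{lem:error}: Error of the Coarse Runs}\label{app}
\begin{proof}
Write $\eta=\eta_r$, and regard all functions of $z$ as functions of $d$. By Theorem~\ref{thm:order}, $\Gamma_i(z)\ge\Gamma_i(b_i)$ for $z\le b_i$. So the count of ad $i$ is at least $\nu$ under each such bid. By (\ref{eq:gain}), $H$ decreases in $d$ at rate at least $\frac23$. By Lemma~\ref{lem:stable}, it is continuous.

Let $d_0$ be the largest $d\in[0,b_i\nu]$ with $H\ge0$, or $0$ if there is none. Then $H\ge(d_0-d)/2$ for $d<d_0$, and $-H\ge(d-d_0)/2$ for $d>d_0$. Ad $i$ is the leader for $d<d_0$, so $x\ge\frac12$ there. Thus $d_0\le2A$.

We need two facts about $\psi$. First, $\gamma\psi(\gamma)$ is nondecreasing. Second, $|\psi'|$ is bounded almost everywhere on $(0,\infty)$ by the nonincreasing function
\begin{align*}
h(\gamma)=\sum_{m<M}\frac{q_mV_m}{\max(\gamma,V_m)^2},
\end{align*}
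whose integral over $(0,\infty)$ is $2\sum_{m<M}q_m\le1/k$. We now split the set $\{d>W_r\}$ into three parts.
\begin{enumerate}
\item Let $|d-d_0|\le8\eta$. Since $d>W_r\ge16\eta$, we have $d\le2d_0$. Also $x_r-x\le1$. This part contributes at most $16\eta\cdot2d_0\le64\eta A$.

\item Let $d<d_0-8\eta$. Ad $i$ is the leader, and $\Gamma_j\ge H\ge(d_0-d)/2$ for $j\ne i$. By (\ref{eq:coarse}),
\begin{align*}
x_r-x&\le\sum_{j\ne i}\big(\psi(\Gamma_j)-\psi(\Gamma_j+2\eta)\big)\\
&\le2\eta k\,h\big((d_0-d)/2\big).
\end{align*}
The last expression integrates to at most $4\eta$. This part contributes at most $4\eta d_0\le8\eta A$.

\item Let $d>d_0+8\eta$. Then $H<-4\eta$, so $x=\psi(\Gamma_i)$, and (\ref{eq:coarse}) gives $x_r\le\psi(\Gamma_i-2\eta)$. Since $\Gamma_i\ge-H$, we have $\Gamma_i-2\eta\ge(d-d_0)/4$. The two facts about $\psi$ give
\begin{align*}
x_r-x&\le\frac{2\eta\,\psi(\Gamma_i)}{\Gamma_i-2\eta}\le\frac{8\eta\,x}{d-d_0},\\
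x_r-x&\le2\eta\,h\big((d-d_0)/4\big).
\end{align*}
Write $d=(d-d_0)+d_0$. Use the first bound on the first summand and the second bound on the second. This part contributes at most $8\eta A+8\eta d_0/k\le16\eta A$.
\end{enumerate}
The three contributions add up to at most $88\eta A$.
\end{proof}

\end{document}
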